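# Colored Noise in Place of Faithfulness: Exact Reconstruction of Networks With Direct Feedthroughs

Claude

*Autonomous unpublished manuscript*

***Abstract*—The Mixed Delay algorithm of Dimovska and Materassi infers no false link in a linear dynamic network with mutually uncorrelated noises and a delay in every loop. It can miss links when paths cancel, and it leaves direct feedthroughs unoriented. We show that temporal correlation of the noises overcomes both limitations, with no faithfulness or genericity assumption on the links. First, for networks with a delay in every loop, we give a test that has no false positives and reports everything that any such test can report. If at most one noise is white, it returns the exact directed graph for every choice of links and almost all noise parameters. For any set of white noises, we characterize the links that can be missed. Second, we allow algebraic loops of gain less than one in modulus. Among networks whose dynamics have order at most $m$ per node and whose noise filters each have at least $2m+1$ unshared poles and zeros, the spectrum determines the graph without exception, and $2m+1$ is sharp. Third, when the noises are colored and generic, a polynomial number of operations on the poles and zeros of the whitening filter recovers the graph. All results concern exact rational spectra of fully observed stable networks.**

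***Index Terms*—Faithfulness, Granger causality, stochastic processes, system identification.**

## NOTATION

- $V=\{1,\dots,n\}$: Set of nodes.
- $\delta_j$: The $j$th unit column vector.
- $X_B$, $X_{BC}$: Rows $B$ of a matrix, and its submatrix with rows $B$ and columns $C$.
- $M=I-H$ and $M_0=M(\infty)$.
- $\mu_j$: Row $j$ of $M_0$.
- $\deg X$: McMillan degree.
- $\Phi$: Power spectral density of the outputs.

## I. INTRODUCTION

The graph of a dynamic network must often be inferred from signals recorded during normal operation. Granger causality [1] does this for linear networks in which every link has a delay. Dimovska and Materassi [2] treated *recursive* networks, which need only one delay per loop. Their Mixed Delay (MD) algorithm has no false positives in the limit of infinite data. It searches over exponentially many sets, does not orient direct feedthroughs, and can miss links. They raised the problem of determining when links are missed.

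Later work showed that distinct recursive networks can have the same spectrum [3]. Exact skeleton recovery and partial orientation were obtained under Granger-faithfulness, which holds for almost all parameters in a large class of models [4]. Faithfulness conditions also underlie the time series methods in [5] and [6]. Such results give no guarantee for a prescribed choice of links. This matters in control, where a feedforward compensator is designed to cancel a path. Other approaches assume non-Gaussian noises [7] or equal noise variances [8].

We use instead the temporal correlation of the noises, which the model of [2] already permits. The idea that such correlation helps identification is old. It underlies second-order source separation for static mixtures [9] and irreducible polynomial channels [10]. Beaudry *et al.* [11] use independent dynamic shocks to identify structural autoregressions, and theirs is the closest use of the idea that we know. Our contribution is a set of guarantees for arbitrary stable rational links.

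1. On every recursive network, a *full-past test* reports the largest possible set of links without false positives, and hence everything that MD reports (Theorem III.1).
2. For every choice of links and generic noise parameters, the test finds and orients each link that is not *exposed*. This graphical condition is exact (Theorem III.2). No link is exposed if at most one noise is white.
3. For dynamics of order at most $m$ per node, $2m+1$ unshared poles and zeros per noise give uniqueness within that class, with no exceptional set. Algebraic loops of gain less than one in modulus are allowed. The threshold is sharp and independent of $n$ (Theorem III.4 and Proposition III.5).
4. Under each of three hypotheses on the noises and feedthroughs, a polynomial computation replaces the search over sets (Theorem IV.2).

Section II introduces the models. Section III contains the main results and Section IV the polynomial algorithm. Section V works through an example, and Section VI concludes.

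## II. PRELIMINARY NOTIONS

A transfer matrix is *stable* if it is real-rational and proper, with all poles in the open unit disc.

We use standard facts about the McMillan degree of proper rational matrices [12]. It is the sum over $\lambda\in\mathbf C$ of the *local degrees*, where the local degree is the largest pole order at $\lambda$ of any minor. It does not increase on passing to a submatrix, and it is subadditive under stacking and products. Inversion preserves it when the inverse is proper.

### A. Linear Dynamic Influence Models

*Definition 1:* A linear dynamic influence model (LDIM) is a system $y=H(z)y+e$ in which $M$ and $M^{-1}$ are stable and $H_{jj}(\infty)=0$ for all $j$. The noises $e_j$ are wide-sense stationary and mutually uncorrelated, with rational spectra that are positive on the unit circle.

Each $e_j$ has a unique whitening filter $g_j$ such that $g_j$ and $1/g_j$ are stable and $g_j(\infty)=1$. The white process $g_je_j$ has variance $s_j>0$.

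For $i\ne j$ there is a *link* $i\to j$ if $H_{ji}\not\equiv0$. It is a *feedthrough* if $H_{ji}(\infty)\neq0$.

*Definition 2:* An LDIM is *recursive* if its feedthroughs form no directed cycle. It is *contractive* if the product of the gains $H_{ji}(\infty)$ around every simple directed cycle has modulus less than one.

Recursive LDIMs are contractive, and they include all networks covered by the guarantee in [2].

As in [2], a graph $G$ with single- and double-headed arrows *represents* $H$ if absent arrows correspond to zero entries and double-headed arrows to strictly causal entries. An entry may vanish even when its arrow is present. The graph is recursive if its single-headed arrows form no directed cycle.

### B. Noise Parameters

Fix orders $p_j,q_j\ge0$ and write
$$g_j(z)=\frac{1+\alpha_{j1}z^{-1}+\dots+\alpha_{jp_j}z^{-p_j}}{1+\beta_{j1}z^{-1}+\dots+\beta_{jq_j}z^{-q_j}}.$$
The parameter $\theta=(s,\alpha,\beta)$ ranges over the open set where $s>0$ and all numerators and denominators have their zeros in the open unit disc. None of our procedures needs to know the orders.

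*Definition 3:* Node $j$ is *white* if $p_j=q_j=0$, and *colored* otherwise. For a fixed $H$, a property holds for *generic noise* if it holds for all $\theta$ outside the zero set of a nonzero polynomial, which may depend on $H$.

For a colored node, put $\tau_j=\alpha_{j1}$ if $p_j\geq1$, and $\tau_j=-\beta_{j1}$ otherwise. Then
$$g_j=1\quad\text{and}\quad \partial g_j/\partial\tau_j=z^{-1}\qquad\text{at }\alpha=\beta=0. \tag{1}$$

*Definition 4:* A *root* of $g_j$ is a nonzero complex number that is a zero or a pole of $g_j$. It is *private* if it is not a root of any other $g_k$. It is *clean* if it is private, simple, and not a pole of $M$ or $M^{-1}$. Roots are counted without multiplicity.

For generic noise, each $g_j$ has $p_j+q_j$ roots and all of them are clean.

### C. Innovations and Orderings

Define
$$K=\operatorname{diag}(g)M,\qquad A=M_0^{-1}K,\qquad \Sigma=M_0^{-1}\operatorname{diag}(s)M_0^{-T}. \tag{2}$$
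Both $A$ and $A^{-1}$ are stable, $A(\infty)=I$, and $u=Ay$ is white with covariance $\Sigma$. Uniqueness of the canonical spectral factorization [13] shows that $\Phi$ determines $A$ and $\Sigma$.

The matrix $K$ reveals all links and feedthroughs, since
$$-K_{ji}/K_{jj}=H_{ji}/(1-H_{jj}),\qquad i\ne j.$$
If there are no self-loops, it gives $H$ and every $g_j$.

For $S\subseteq V\setminus\{j\}$, let $b_{j,S}$ be the row $b$ that minimizes $b\Sigma b^T$ among rows supported on $S\cup\{j\}$ with $b_j=1$. Among these rows, it is characterized by $(b\Sigma)_i=0$ for all $i\in S$. Put
$$R_{j,S}=b_{j,S}A.$$
Then $R_{j,S}\,y$ is the error in predicting $y_j(t)$ linearly from $y_S(t)$ and the strict past of all nodes.

For an ordering $\pi$ of $V$, let $P_j$ be the set of predecessors of $j$, and let $K^\pi$ have rows $R_{j,P_j}$. The following is the familiar Cholesky description of recursive models; compare [14].

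*Proposition II.1:* A recursive LDIM satisfies $K=K^\pi$ for every topological ordering $\pi$ of its feedthroughs. Conversely, for every $\pi$, the matrix $I-K^\pi$ is the dynamics of a recursive LDIM with white noises and spectrum $\Phi$.

*Proof:* See Appendix A. ■

The next fact is the cycle-product argument of [15].

*Proposition II.2:* In a contractive LDIM, $M_0$ can be recovered from its rows, given up to order and nonzero scaling, by solving one assignment problem.

*Proof:* See Appendix B. ■

## III. MAIN RESULTS

*Problem:* Recover the directed links of an LDIM from $\Phi$ without excluding cancellations among its transfer functions.

We first keep the hypotheses and the guarantee of [2]. We then give a uniqueness theorem that needs neither recursiveness nor genericity.

### A. The Full-Past Test

A procedure is *sound* if, on the spectrum of any recursive LDIM, it reports only arrows that are links and only adjacencies that are present.

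*Definition 5:* For $i\ne j$, the *full-past test* reports the arrow $i\to j$ if
$$R_{j,S}\,\delta_i\not\equiv0\quad\text{for every }S\subseteq V\setminus\{i,j\}. \tag{3}$$
It reports $i$ and $j$ as adjacent if there is no ordering $\pi$ with $K^\pi_{ji}\equiv K^\pi_{ij}\equiv0$.

Condition (3) is the test of [2, Corollary III.5], restricted so that no node's past is ever left out. Conditioning on all other lagged variables also appears, under faithfulness, in [6].

*Theorem III.1 (Optimality):* The full-past test is sound, and it reports every arrow and adjacency that any sound procedure reports. Its output contains that of MD.

*Proof:* If $i\in S$ and $R_{j,S}\delta_i\equiv0$, evaluation at infinity gives $(b_{j,S})_i=0$, so $b_{j,S}=b_{j,S\setminus\{i\}}$. Hence (3) holds exactly when $K^\pi_{ji}\not\equiv0$ for all $\pi$. By Proposition II.1, the test reports precisely the arrows and adjacencies common to all recursive LDIMs with spectrum $\Phi$. This proves the first sentence.

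MD removes a pair when three searches for conditioning sets succeed. One search makes the present of $y_i$ irrelevant to $y_j$. The other two make the past of either signal irrelevant to the other. The searched sets include the present of any $S\subseteq V\setminus\{i,j\}$ together with the past of all remaining nodes.

If (3) fails, the search concerning the past of $y_i$ succeeds, so MD does not report $i\to j$. Suppose next that $K^\pi_{ji}\equiv K^\pi_{ij}\equiv0$, with $i$ before $j$. Then (3) fails in both directions. Moreover, $u_i$ and $u_j$ have zero partial correlation given $u_{P_j\setminus\{i\}}$. All three searches succeed, and MD removes the pair. ■

We now determine which links can be missed.

*Definition 6:* An arrow $i\to j$ of $G$, with $i\neq j$, is *exposed* if $j$ is white and at least one of the following holds:

- (E1) The node $i$ is white and the arrow is single-headed.
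- (E2) Some white child $k\notin\{i,j\}$ of $i$ has a chain of single-headed arrows to $j$ that avoids $i$.

*Theorem III.2 (False negatives):* Fix a recursive graph $G$, the noise orders, and an arrow $i\to j$ of $G$ with $i\neq j$.

a) Suppose the arrow is not exposed. For **every** LDIM dynamics $H$ represented by $G$ with $H_{ji}\not\equiv0$, the full-past test reports $i\to j$ for generic noise.

b) Suppose the arrow is exposed. Then there is such an $H$ for which no sound procedure reports $i\to j$, whatever the noise parameters.

*Proof of a):* Fix $H$ and $S\subseteq V\setminus\{i,j\}$. The row $\kappa=b_{j,S}M_0^{-1}$ depends rationally on $s$ and does not depend on $\alpha$ or $\beta$. By (2),
$$R_{j,S}\delta_i=\sum_k\kappa_k(s)\,g_k(z)\,M_{ki}(z). \tag{4}$$
There are finitely many sets $S$, so it suffices to show that (4) is a nonzero rational function of $(z,\theta)$. Suppose it vanishes identically. Evaluating and differentiating as in (1) gives, for every $s>0$,
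$$\sum_k\kappa_kM_{ki}\equiv0,\qquad \kappa_cM_{ci}\equiv0\ \text{ for every colored }c. \tag{5}$$

Let $X=V\setminus S$. By the definition of $b_{j,S}$, the row $\kappa$ minimizes $\sum_k s_k\kappa_k^2$ subject to
$$\kappa_X(M_0)_{XX}+\kappa_S(M_0)_{SX}=\delta_j^T. \tag{6}$$
The matrix $(M_0)_{XX}$ is unit triangular in a topological ordering. Thus one solution of (6) is
$$\kappa^0_S=0,\qquad \kappa^0_X=\delta_j^T\big((M_0)_{XX}\big)^{-1}.$$
Take $s_k=1$ on $X$ and $s_k=1/\eta$ on $S$. Minimality gives $\|\kappa_S\|^2\le\eta\|\kappa^0\|^2$. By (6), $\kappa\to\kappa^0$ as $\eta\to0$. Therefore (5) also holds for $\kappa^0$.

For $k\in X$, the number $\kappa^0_k$ is the sum of the products of feedthrough gains along the chains from $k$ to $j$ inside $X$. In particular, $\kappa_j^0=1$. Call $k$ *active* if $\kappa_k^0M_{ki}\not\equiv0$. The node $j$ is active. By (5), there is a second active node, and all active nodes are white.

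Suppose first that $\kappa_i^0\ne0$. Since $M_{ii}(\infty)=1$, the node $i$ is active and hence white. Column $i$ of (6) reads
$$\kappa_i^0=\sum_{l\ne i}\kappa_l^0H_{li}(\infty).$$
So there is a feedthrough from $i$ to an active node $l$. If $l=j$, then (E1) holds. Otherwise, $\kappa_l^0\neq0$ gives a chain of feedthroughs from $l$ to $j$. This chain avoids $i$ by recursiveness, so (E2) holds.

Suppose instead that $\kappa_i^0=0$. An active node $k\ne j$ is then a white child of $i$, different from $i$. The total contribution to $\kappa_k^0$ of chains through $i$ is a multiple of $\kappa_i^0$, and so it vanishes. Since $\kappa_k^0\ne0$, some chain avoids $i$, and (E2) holds.

In both cases the arrow is exposed, a contradiction.

*Proof of b):* Under (E1), let $H_{ji}=1$ be the only nonzero entry. For $S=\emptyset$ we have $\kappa=\delta_i^T+\delta_j^T$, and (4) equals $g_i-g_j=0$.

Under (E2), put unit gains on the chain from $k$ to $j$. Set $H_{ki}=z^{-1}$ and $H_{ji}=-z^{-1}$, and let all other entries vanish. For $S=\emptyset$, the row $\kappa$ is the indicator of the chain, and (4) equals $z^{-1}(g_j-g_k)=0$.

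Both networks are acyclic, so $M^{-1}$ is stable. In each of them (3) fails for all $\theta$, and Theorem III.1 applies. ■

*Corollary III.3:* Suppose that at most one node is white. For every recursive $H$ and generic noise, the arrows reported by the full-past test are exactly the directed links.

*Proof:* An exposed arrow requires two white nodes. Apply Theorems III.1 and III.2. ■

One autoregressive coefficient per noise is therefore enough. At the other extreme, if all links are strictly causal, then $\Sigma$ is diagonal and $R_{j,S}$ is row $j$ of $K$ for every $S$. The test is then Granger's, and it is exact for all noises.

### B. Uniqueness Without an Exceptional Set

The exceptional noises above depend on $H$, so a network tuned to its noises might still be hidden. The next theorem shows that a network of bounded order cannot be confused with another in this way, provided that both have sufficiently rich noises.

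*Theorem III.4 (Uniqueness):* Let $\mathcal C_m$ be the class of contractive LDIMs in which every row of $H$ has McMillan degree at most $m$ and every $g_j$ has at least $2m+1$ private roots. Two members of $\mathcal C_m$ with the same spectrum have the same $K$ and $s$. Hence they have the same directed links and feedthroughs. If neither has self-loops, they have the same $H$ and the same noise spectra.

*Proof:* Mark the second model with primes and put $\Gamma=M_0'M_0^{-1}$. By (2),
$$K'=\Gamma K,\qquad \Gamma\operatorname{diag}(s)\Gamma^T=\operatorname{diag}(s').$$
Thus $\Gamma$ is orthogonal up to positive row and column scalings. In particular, $\Gamma^{-1}$ has the zero pattern of $\Gamma^T$.

Join row $j$ to column $k$ when $\Gamma_{jk}\neq0$. Consider a connected component of this bipartite graph, with rows $B'$ and columns $B$. Invertibility gives $|B'|=|B|=\ell$. Suppose $\ell\ge2$. Then every row and column of the block has at least two nonzero entries, because an entry of an orthogonal matrix that is alone in its row is also alone in its column, and conversely.

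We have $M'_{B'}=UM_B$, where
$$U_{jk}=\Gamma_{jk}\,g_k/g_j',\qquad (U^{-1})_{kj}=(\Gamma^{-1})_{kj}\,g'_j/g_k.$$
Choose $\ell$ columns of $M_B$ that form a matrix $N$ invertible at infinity. Let $N'$ consist of the same columns of $M'_{B'}$. Both have degree at most $\ell m$, and $U=N'N^{-1}$. Therefore
$$\deg U+\deg U^{-1}\le4\ell m. \tag{7}$$

Let $d(\lambda)$ be the sum of the local degrees of $U$ and $U^{-1}$ at $\lambda$. Write $\operatorname{ord}$ for the order of vanishing at $\lambda$, which is negative at a pole.

*Claim 1: If $\lambda$ is a private root of a noise of the block in either model, then $d(\lambda)\ge1$.*

If $d(\lambda)=0$, then $\operatorname{ord}g_k=\operatorname{ord}g'_j$ at every nonzero entry of the block. By connectedness, all these orders coincide. Since $\ell\ge2$, the root cannot be private.

*Claim 2: If $\lambda$ is a private root of $g_k$ and of $g'_j$, with $k\in B$ and $j\in B'$, then $d(\lambda)\ge2$.*

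Put $x=\operatorname{ord}g_k$ and $x'=\operatorname{ord}g'_j$. Choose $j_1\ne j$ and $k_1\ne k$ with $\Gamma_{j_1k}\Gamma_{jk_1}\ne0$. The entries $U_{j_1k}$ and $U_{jk_1}$ have orders $x$ and $-x'$. The transposed entries of $U^{-1}$ have the opposite orders.

If $x$ and $x'$ have the same sign, both $U$ and $U^{-1}$ have a pole. Suppose $x<0<x'$. If $\Gamma_{jk}\neq0$, then $U_{jk}$ has order $x-x'\le-2$. If $\Gamma_{jk}=0$, the minor on rows $j,j_1$ and columns $k,k_1$ is $\pm U_{jk_1}U_{j_1k}$, which has the same order. The case $x'<0<x$ is identical with $U^{-1}$ in place of $U$. This proves the claim.

Summing over $\lambda$ gives $\deg U+\deg U^{-1}\ge2\ell(2m+1)$, contrary to (7). Hence every block has size one, and $M_0'$ is a row permutation and scaling of $M_0$. Proposition II.2 gives $\Gamma=I$. ■

For $m=0$, the separation of the rows is the classical static result [9].

*Proposition III.5 (Sharpness):* For every $m\geq0$, Theorem III.4 fails if $2m+1$ is replaced by $2m$, even for recursive networks without self-loops. It also fails if loop gains of modulus one are allowed.

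*Proof:* For $m=0$, two correlated white outputs can be modeled by a static link in either direction. For $m\ge1$, put $\zeta=20z^m$ and
$$K=\frac1{\zeta^2}\begin{bmatrix}(\zeta-5)(\zeta+2)&6(\zeta-5)\\-(\zeta+5)(\zeta-14)&(\zeta+5)(\zeta-8)\end{bmatrix},\qquad \Gamma=\begin{bmatrix}\frac12&-\frac12\\1&1\end{bmatrix}.$$
Then
$$K'=\Gamma K=\frac1{\zeta^2}\begin{bmatrix}(\zeta-10)(\zeta+4)&-\frac12(\zeta-10)(\zeta+1)\\6(\zeta+10)&(\zeta+10)(\zeta-7)\end{bmatrix}.$$
Both determinants equal $(\zeta^2-25)(\zeta^2-100)/\zeta^4$, so both inverses are stable. With $s=(1,1)$ and $s'=(\frac12,2)$, the spectra agree.

Take $g_j=K_{jj}$ and $g'_j=K'_{jj}$. Each has $2m$ private roots, all in the unit disc. The links are
$$H_{12}=\frac{-6}{\zeta+2},\quad H_{21}=\frac{\zeta-14}{\zeta-8},\qquad H'_{12}=\frac{\zeta+1}{2(\zeta+4)},\quad H'_{21}=\frac{-6}{\zeta-7}.$$
They are stable and have degree $m$. The only feedthrough is $1\to2$ in the first network and $2\to1$ in the second.

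For the last assertion, take a static three-cycle of gain $-1$ with arbitrary noises. Solving each equation for the parent reverses the cycle, keeps its gain equal to $-1$, and only permutes and scales the noises. ■

## IV. A POLYNOMIAL ALGORITHM

The full-past test, like MD, has exponential cost. We now obtain $M_0$ directly from the poles and zeros of $A$.

*Definition 7:* A nonzero row $b$, defined up to scale, is the *probe* at $\lambda\in\mathbf C\setminus\{0\}$ in either of two cases.

- *Zero type:* $A$ is analytic at $\lambda$, and the left kernel of $A(\lambda)$ is the line spanned by $b$.
- *Pole type:* $A$ has a first-order pole at $\lambda$, its residue has rank one with column space spanned by $v$, and $b=v^T\Sigma^{-1}$.

Probes at different points are counted separately. There are at most $2\deg A$ of them.

Write a probe as $b=\kappa M_0$, and call $J(b)=\{k:\kappa_k\ne0\}$ its *content*. The probe is *pure* if $|J(b)|=1$, that is, if it is a multiple of a row of $M_0$. Otherwise it is *mixed*. The content is not observed, but the following quantities are:
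$$\langle b,b'\rangle=b\Sigma b'^T=\sum_ks_k\kappa_k\kappa'_k,\qquad O(b)=\{i:\ b_i\ne0,\ (b\Sigma)_i\ne0\}.$$
Two probes are *orthogonal* if $\langle b,b'\rangle=0$.

*Lemma IV.1:* Each clean root of $g_j$ carries a probe proportional to $\mu_j$. For fixed $H$ and generic noise, every other probe satisfies, up to scale,
$$\kappa_k=v_k/g_k(\lambda)\ \text{ for all }k,\qquad\text{or}\qquad\kappa_k=v_kg_k(\lambda)/s_k\ \text{ for all }k, \tag{8}$$
where $(\lambda,v)$ belongs to a finite list that depends only on $H$.

*Proof:* See Appendix C. ■

**Probe algorithm**

1. Compute $A$, $\Sigma$, and the probes.
2. Select probes by one of the following rules.
   - *Rule a.* Keep $b$ if it is proportional to a real row and $|O(b)|=1$.
   - *Rule b.* Discard $b$ if there are two distinct, mutually orthogonal probes, neither of which is orthogonal to $b$. Keep the others.
   - *Rule c.* Join two probes if they are neither proportional nor orthogonal. Maximize $\sum_b x_b$ subject to $0\le x_b\le1$ and $x_b+x_{b'}\le1$ for joined pairs. Keep the probes with $x_b=1$.
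3. Under Rules b and c, remove proportional duplicates and obtain $M_0$ by Proposition II.2.
4. Under Rule a, set $\mu_j=b/b_j$ whenever a kept probe has $O(b)=\{j\}$. Let $D$ be the set of these $j$, and form
$$\Omega=\Sigma^{-1}-\sum_{j\in D}\frac{\mu_j^T\mu_j}{\mu_j\Sigma\mu_j^T}.$$
For $j\notin D$, let $\mu_j$ be row $j$ of $\Omega$ divided by $\Omega_{jj}$.
5. Return $K=M_0A$.

Rule c is the standard linear relaxation of the maximum independent set problem [16].

*Theorem IV.2:* The probe algorithm returns the true $K$, and hence all directed links and feedthroughs, in each of the following cases.

a) Rule a is used, $H$ is recursive, no feedthrough joins two white nodes, and the noise is generic.

b) Rule b is used, $H$ is contractive, all nodes are colored, and the noise is generic.

c) Rule c is used, $H$ is contractive with rows of degree at most $m$, and every $g_j$ has at least $2m+1$ clean roots.

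Given $A$, $\Sigma$, and the poles and zeros of $A$, the number of exact arithmetic operations and comparisons is polynomial in $n$ and $\deg A$.

*Proof:* See Appendix D. ■

*Observation 1:* Cases a) and b) place no bound on node degrees or link orders. Case c) assumes no genericity, and the algorithm need not know $m$. Unlike the full-past test, the probe algorithm is not claimed to be sound outside its hypotheses.

*Observation 2:* The condition on white nodes in a) cannot be dropped. Consider two white nodes joined by a static link of gain $h\ne0$. For either direction of the link, $(h,s_1,s_2)\mapsto\Phi$ is a diffeomorphism onto the positive definite matrices with nonzero off-diagonal entry. By Fubini's theorem, no measurable procedure can be correct in both directions for every $h$ and almost every $s$.

## V. EXAMPLE

Consider the cancellation triangle
$$y_1=e_1,\qquad y_2=y_1+e_2,\qquad y_3=y_2-y_1+e_3.$$
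With white noises, this is an instance of the counterexample to exact reconstruction in [3]. Since $y_3=e_2+e_3$ is uncorrelated with $y_1$ at all lags, MD removes the pair $\{1,3\}$ for every choice of noise spectra.

Take unit variances and $g_1=1$, $g_2=1-a/z$, $g_3=1-c/z$, with $|a|,|c|<1$. Then
$$A=\begin{bmatrix}1&0&0\\a/z&1-a/z&0\\(a-c)/z&(c-a)/z&1-c/z\end{bmatrix},\qquad \Sigma=\begin{bmatrix}1&1&0\\1&2&1\\0&1&2\end{bmatrix}.$$
The values of $zR_{j,S}\delta_i$ are as follows.

| Link $i\to j$ | $S=\emptyset$ | $S$ = the third node |
|---|---|---|
| $1\to2$ | $a$ | $(a+c)/2$ |
| $2\to3$ | $c-a$ | $c-a$ |
| $1\to3$ | $a-c$ | $a/2-c$ |

The three reverse arrows fail (3) at $S=\emptyset$. Thus the full-past test returns the exact directed graph precisely when
$$a(a-c)(a+c)(a-2c)\ne0.$$
This shows that the inclusion of MD's output in Theorem III.1 can be strict. It also shows that a sound procedure cannot avoid an exceptional set in Corollary III.3.

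If $a$ and $c$ are distinct and nonzero, the probes are $(-1,1,0)$ at $a$ and $(1,-1,1)$ at $c$. Their products with $\Sigma$ are $(0,1,1)$ and $(0,0,1)$, so Rule a assigns them to nodes 2 and 3. Step 4 gives $\Omega=\delta_1\delta_1^T$, which completes $M_0$.

## VI. CONCLUSION

The full-past test keeps the guarantee of MD and reports everything compatible with it. For generic noise, it can miss only exposed links, whatever the link dynamics. In contractive networks of order at most $m$ per node, $2m+1$ private roots per noise give uniqueness without exceptions, and $2m$ do not. The probe algorithm gives polynomial reconstruction under the hypotheses of Theorem IV.2.

We have not given finite-sample bounds. We also do not know whether polynomial reconstruction extends to all of $\mathcal C_m$, where the private roots need not be clean.

## APPENDIX

### A. Proof of Proposition II.1

In a topological ordering, $M_0$ and $M_0^{-1}$ are unit lower triangular. Thus $\mu_j$ is supported on $P_j\cup\{j\}$ and has $j$th entry one. Also,
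$$(\mu_j\Sigma)_i=s_j(M_0^{-1})_{ij}=0\qquad\text{for }i\in P_j.$$
Hence $\mu_j=b_{j,P_j}$, and $K=M_0A=K^\pi$.

Conversely, the matrix $L$ with rows $b_{j,P_j}$ is unit triangular in the ordering $\pi$, and $L\Sigma L^T$ is diagonal and positive definite. The filter $K^\pi=LA$ and its inverse are stable, and $K^\pi(\infty)=L$. Therefore $y=(I-K^\pi)y+Lu$ is the required LDIM. ■

### B. Proof of Proposition II.2

Order the rows so as to maximize the modulus of the product of the diagonal entries. Row scalings do not affect the maximizer. For $M_0$, the true order gives one. Any other order gives the modulus of a product of gains of disjoint cycles, which is less than one. The maximizer is therefore unique. Dividing each row by its diagonal entry gives $M_0$. ■

### C. Proof of Lemma IV.1

By (2), the row $\kappa$ of a zero-type probe spans the left kernel of $K(\lambda)$. For a pole-type probe, $\kappa_k=x_k/s_k$, where $x$ spans the column space of the residue of $K$.

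At a clean root of $g_j$, the matrix $M$ is analytic and invertible, and every other $g_k$ is finite and nonzero. Either description then gives $\kappa\propto\delta_j^T$.

For generic noise, all roots are clean. At any other nonzero point, $\operatorname{diag}(g)$ is analytic and invertible. This gives (8), with $v$ spanning the left kernel of $M(\lambda)$ or the column space of the residue of $M$. In both cases $\lambda$ is a pole of $M$ or $M^{-1}$. ■

### D. Proof of Theorem IV.2

In a) and b), we exclude the zeros of finitely many nonzero rational functions of $\theta$.

*Case a).* Fix a topological ordering of the feedthroughs. For $b=\kappa M_0$,
$$b_i=\sum_k\kappa_k(M_0)_{ki},\qquad (b\Sigma)_i=\sum_k(M_0^{-1})_{ik}s_k\kappa_k. \tag{9}$$
Triangularity gives $O(\mu_j)=\{j\}$. So every pure probe is kept and correctly labeled.

Now take a probe of the form (8). If $c\in J(b)$ is colored, then (1) shows that both expressions in (9), with $i=c$, depend nontrivially on $\tau_c$. Hence $c\in O(b)$ generically.

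If $J(b)$ contains white nodes, let $w$ be the first of them. Since no feedthrough joins white nodes, the only term of $b_w$ with a white index is $\kappa_w$. By the choice of $w$, the only such term of $(b\Sigma)_w$ is $s_w\kappa_w$. Each of these two sums either has a nonzero term with a colored index $c$, and then depends on $\tau_c$, or equals its nonzero white term. Hence $w\in O(b)$ generically.

It follows that a kept probe is either pure or has only white nodes in its content, with $O(b)=\{w\}$. In the second case, scale $b$ to be real, so that $\kappa$ is real. Then
$$\sum_ks_k\kappa_k^2=b\Sigma b^T=b_w(b\Sigma)_w=s_w\kappa_w^2.$$
This probe is therefore pure as well.

By Lemma IV.1, $D$ contains every colored node. Thus $W=V\setminus D$ consists of white nodes, and $(M_0)_{WW}=I$. Since $\Sigma^{-1}=\sum_k\mu_k^T\mu_k/s_k$ and $\mu_k\Sigma\mu_k^T=s_k$, we have
$$\Omega=\sum_{k\in W}\mu_k^T\mu_k/s_k.$$
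For $j\in W$, row $j$ of this matrix is $\mu_j/s_j$. Step 4 is therefore correct.

*Case b).* We first show that, generically, distinct probes with intersecting contents are not orthogonal. This is immediate if one of them is pure. Otherwise both have the form (8), with data $(\lambda,v)$ and $(\lambda',v')$, where $\lambda\ne\lambda'$.

If they have the same type, their product at $\alpha=\beta=0$ is $\sum_k s_k^{\pm1}v_kv'_k$. This is a nonzero function of $s$. If the first has zero type and the second has pole type, their product is
$$\sum_kv_kv'_k\,g_k(\lambda')/g_k(\lambda).$$
By (1), its derivative in $\tau_k$ at $\alpha=\beta=0$ is $v_kv'_k(1/\lambda'-1/\lambda)$. This is nonzero for $k$ in both contents.

Two probes that are not orthogonal to $\mu_j$ both have $j$ in their contents, so they are not orthogonal to each other. Hence no pure probe is discarded. A mixed probe whose content contains $j\neq k$ is orthogonal to neither $\mu_j$ nor $\mu_k$. These rows are mutually orthogonal and occur as probes by Lemma IV.1, so the mixed probe is discarded. All $n$ rows remain, and Proposition II.2 applies.

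*Case c).* Let $B\subseteq V$ be nonempty. Suppose that $M_B$ is analytic with full row rank at $\lambda$, and that a probe at $\lambda$ has its content in $B$. We claim that the probe is pure.

For a pole-type probe, the nonzero rows of the residue of $K$ are multiples of distinct rows of $M_B(\lambda)$. They are independent, so rank one allows only one of them. For a zero-type probe, analyticity of $K$ implies that each $g_k$ with $k\in B$ is analytic at $\lambda$. The equation $\kappa K(\lambda)=0$ then gives $g_k(\lambda)=0$ for all $k\in J(b)$. Each corresponding $\delta_k^T$ lies in the one-dimensional left kernel, so there is only one such $k$. This proves the claim.

The matrix $M_B$ has at most $m|B|$ poles. Let $N$ be a square submatrix of size $|B|$ that is invertible at infinity. Any other point where $M_B$ loses rank is a pole of $N^{-1}$, and there are at most $m|B|$ of these. Hence at most $2m|B|$ mixed probes have their contents in $B$.

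Let $\mathcal J$ be a nonempty set of mixed probes, and let $B$ be the union of their contents. Every pure probe of a node in $B$ is joined to a member of $\mathcal J$. By Lemma IV.1, the set $\mathcal N(\mathcal J)$ of pure neighbors satisfies
$$|\mathcal N(\mathcal J)|\ge(2m+1)|B|>|\mathcal J|.$$
For a feasible $x$, let $\mathcal J_t$ be the set of mixed probes with $x_b>t$. Their neighbors satisfy $1-x_b>t$. Therefore
$$\sum_{b\text{ mixed}}x_b=\int_0^1|\mathcal J_t|\,dt\le\int_0^1|\mathcal N(\mathcal J_t)|\,dt\le\sum_{b\text{ pure}}(1-x_b).$$
The first inequality is strict if some mixed probe has $x_b>0$. No two pure probes are joined, so their indicator is feasible and is the unique optimum. Proposition II.2 again gives $M_0$.

*Cost.* There are at most $2\deg A$ probes. The algorithm uses linear algebra, tests on pairs or triples of probes, at most one assignment problem, and at most one linear program with coefficients in $\{0,1\}$. Each has polynomial cost. ■
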